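\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,cite}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Smax}{S_{\max}}

\begin{document}

\title{Packets per Node Govern the High-SNR Speedup of Large Half-Duplex Wireless MapReduce Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study MapReduce over $K$ half-duplex wireless nodes, where the dataset can be split into at most $\Smax$ packets and each node maps at most a fraction $\gamma$ of them. Group-based coded MapReduce speeds up the shuffling phase of this system by a factor of at most $K\gamma$. We ask for the best possible factor, assuming high SNR, a generic and perfectly known channel, a predetermined transmission schedule, and no relaying. With $Z=\gamma\Smax$ packets per node, we achieve the speedup $(1-o(1))K/(1+1/\sqrt Z)^2$ as $K\to\infty$. An information-theoretic converse, valid for all packet assignments and for nonlinear cooperative codes, shows that the excess delay of this scheme over interference-free reception is optimal up to a factor $1-3\gamma$. We then settle two further regimes for each fixed $\gamma$. When $K\ge\Smax\to\infty$, the optimal speedup is $K(1-\Smax^{-1/2+o(1)})$. Without a limit on the packets it is $K-(1+o(1))\log_{1/(1-\gamma)}K$, whereas the best earlier half-duplex scheme known to us gives $K-\Theta(\sqrt K)$.
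\end{abstract}

\section{Introduction}

A MapReduce computation \cite{dean} on $K$ nodes runs in three phases:
\begin{enumerate}
\item in the \textit{map phase}, each node turns its share of the dataset into intermediate values;
\item in the \textit{shuffling phase}, these values travel to the nodes that need them;
\item in the \textit{reduce phase}, each node combines its values into one output.
\end{enumerate}
Adding nodes shortens the first and the last phase. This work determines how far it can shorten the second, when the nodes share a wireless medium and the dataset cannot be divided arbitrarily finely.

\subsection{Communication bottleneck and Coded MapReduce}
Suppose that each node maps a fraction $\gamma$ of the dataset, and let $T_c$ be the time needed to carry all intermediate values over one link. Uncoded shuffling then lasts $(1-\gamma)T_c$. We measure a scheme of delay $T_{\text{com}}$ by its \emph{speedup factor}
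\[
G=(1-\gamma)T_c/T_{\text{com}}.
\]
Coded MapReduce \cite{cdc} reaches $G=t\triangleq K\gamma$, but it uses $t\binom Kt$ packets.

\subsection{Subpacketization bottleneck and node grouping}
Parrinello, Lampiris and Elia \cite{ple} considered the problem under a limit $\Smax$ on the number of packets. In their Group-based Coded MapReduce (GCMR), groups of $L$ nodes map the same packets and zero-force jointly. This lowers the subpacketization to $\frac tL\binom{K/L}{t/L}$, while the speedup remains at most $t$. For full-duplex nodes, the best one-shot linear speedup is $\min\{2t,K\}$ \cite{lcw}, and \cite{pnr} attains it with few packets.

\subsection{Emergence of interference alignment}
Larger speedups come from interference alignment, which has been applied to MapReduce over time-varying channels. For full-duplex nodes that map one packet each, Bi \emph{et al.} \cite{bwcw} obtained a speedup of about $K/2$ and a nearly matching converse. The later full-duplex schemes of \cite{bww,bw} use $\binom Kt$ packets.

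For half-duplex nodes, which are all that GCMR needs, the best result known to us is that of Wu \emph{et al.} \cite{cpc}. Their scheme uses $\binom Kt$ packets, its speedup evaluates to $K-\Theta(\sqrt K)$ for fixed $\gamma$, and it is shown to be optimal within a factor of $3$. None of these works shows how the optimal speedup varies with $\Smax$.

Here we give schemes and converse bounds that describe this dependence. For small $\gamma$ and many nodes, the deciding quantity is the number of packets that one node maps.

\subsection{Channel model: half-duplex D2D shuffling}\label{sec:model}
Let $0<\gamma<1$. The dataset is split into $S\le\Smax$ equal packets, and each node maps at most $\gamma S$ of them. Packet $s$ is mapped by a set $\cT_s$ of $t_s$ nodes, where the $t_s$ may differ. Mapping it produces the values $W_s^1,\dots,W_s^K$, and node $k$ needs $W_1^k,\dots,W_S^k$. As usual \cite{cdc,lcw,cpc}, all these values are independent uniform strings of $B$ bits. The limit $\Smax$ applies to the dataset; the channel code may process the bits of the intermediate values freely.

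The shuffling phase has $n$ slots. In slot $\tau$ a set $\cL_\tau$ of nodes transmits, and each $j\in\cR_\tau=[K]\setminus\cL_\tau$ receives
\begin{equation}
Y_j(\tau)=\sum_{i\in\cL_\tau}H_{ji}X_i(\tau)+w_j(\tau).
\end{equation}
The noise is i.i.d.\ $\mathcal{CN}(0,1)$, and $\sum_i\mathbb E|X_i(\tau)|^2\le P$. The schedule $(\cL_\tau)$ is arbitrary but does not depend on the data. As in \cite{ple,lcw,bwcw,cpc}, a node's inputs are functions of the values it has mapped, so there is no relaying. The channel $\bH=(H_{ji})_{j\ne i}$ is constant and known to all nodes. Our theorems hold for Lebesgue-almost every $\bH\in\mathbb C^{K(K-1)}$.

A delay $T_{\text{com}}$ is achievable if, for some fixed packet assignment, there are codes with $P,B\to\infty$, vanishing error probability, and
\[
\limsup\frac{n\log P}{KSB}\le\frac{T_{\text{com}}}{T_c}.
\]
We write $G^*$ for the supremum of the achievable speedups. The optimal delay is
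\begin{equation}
T^*_{\text{com}}=(1+\eta^*)\frac{1-\gamma}{K}T_c,\qquad \eta^*\triangleq\frac K{G^*}-1.
\end{equation}
Thus $\eta^*$ is the \emph{excess delay} over an ideal system in which every node listens all the time without interference.

\subsection{Notation}
We write $[K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. The symbols $\log$ and $\ln$ denote binary and natural logarithms, and $\binom ab=0$ for $b>a$. Whenever $Z=\gamma\Smax$ or $t=K\gamma$ appears in a statement, it is assumed to be a positive integer.

\section{Main results}

Our baseline is \cite[Theorem 1]{ple}. It gives $T^{\text{GCMR}}_{\text{com}}=(1-\gamma)T_c/\bar t_L$, where the speedup $\bar t_L$ depends on $L$ and $\Smax$ and is at most $K\gamma$. The first result concerns a given packet budget.

\begin{theorem}\label{th:main}
In the setting of Section~\ref{sec:model}, let $Z=\gamma\Smax$ and
\[
\kappa=\Big(1+\frac1{\sqrt Z}\Big)^2-1=\frac2{\sqrt Z}+\frac1Z .
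\]
(a) If $K=N\binom{\Smax}Z$ and $1\le\ell<N$ are integers, then
\begin{equation}\label{eq:ach}
\frac K{G^*}\le\frac N{N-\ell}+\frac N{Z\ell}.
\end{equation}
For fixed $\gamma$ and $\Smax$, with no divisibility condition on $K$,
\begin{equation}\label{eq:achlim}
\limsup_{K\to\infty}\eta^*\le\kappa .
\end{equation}
(b) For every $K$,
\begin{equation}\label{eq:con1}
\eta^*\ge(1-3\gamma)\kappa ,
\end{equation}
and if $Z\ge2$, also
\begin{equation}\label{eq:con2}
\eta^*\ge\frac{2\sqrt{(1-\gamma)(Z-2)}-2}{Z}.
\end{equation}
\end{theorem}
\begin{proof}
Part (a) is proved in Sections~\ref{sec:phy}--\ref{sec:delay}, and part (b) in Section~\ref{sec:conv1}.
\end{proof}

So for many nodes the excess delay is determined up to the factor $1-3\gamma$, uniformly in $Z$. For any fixed $\gamma<1$ and large $Z$, \eqref{eq:con2} determines it up to the factor $\sqrt{1-\gamma}-o(1)$. The comparison with GCMR is as follows.

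\begin{corollary}
For fixed $\gamma$ and $\Smax$, any group size $L$, and $K\to\infty$,
\[
T^*_{\text{com}}\le(1+o(1))\,\gamma\Big(1+\frac1{\sqrt Z}\Big)^2\,T^{\text{GCMR}}_{\text{com}} .
\]
This is a strict gain for every $Z$ if $\gamma<1/4$, and for every $\gamma$ if $Z$ is large enough.
\end{corollary}
\begin{proof}
Combine \eqref{eq:achlim} with $\bar t_L\le K\gamma$.
\end{proof}

The theorem also gives the number of packets needed for a target delay.

\begin{corollary}
Let $\gamma<1/3$ and $\epsilon>0$. To have $\limsup_{K\to\infty}\eta^*\le\epsilon$, it is necessary that $Z\ge4(1-3\gamma)^2/\epsilon^2$, and it is sufficient that $Z\ge(1+\sqrt{1+\epsilon})^2/\epsilon^2$.
\end{corollary}
\begin{proof}
Solve \eqref{eq:con1} and \eqref{eq:achlim} for $Z$.
\end{proof}

The scheme behind \eqref{eq:ach} needs a number of nodes that is exponential in $Z$. The exponent $1/2$ can be reached with far fewer.

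\begin{theorem}\label{th:lin}
Fix $\gamma$, and let $Z=\gamma\Smax\to\infty$. Uniformly over all $K\ge\Smax$,
\[
\eta^*=\Smax^{-1/2+o(1)} .
\]
In particular, $\Smax=K$ gives $G^*=K-K^{1/2+o(1)}$.
\end{theorem}
\begin{proof}
The lower bound is \eqref{eq:con2}. The scheme is in Section~\ref{sec:lin}.
\end{proof}

Hence $K$ packets already give the loss exponent that \cite{cpc} obtains with $\binom Kt$ packets. The last result shows that with $\binom Kt$ packets the loss is only logarithmic.

\begin{theorem}\label{th:full}
If $t=K\gamma$ and $\binom Kt\le\Smax\le\infty$, then
\begin{equation}\label{eq:full}
G^*\ge\max_{1\le R<K}R\left(1-\frac{\binom{R-1}t}{\binom{K-1}t}\right).
\end{equation}
If in addition $\gamma$ is fixed and $K\to\infty$, then
\begin{equation}\label{eq:log}
G^*=K-(1+o(1))\frac{\ln K}{\ln\frac1{1-\gamma}} .
\end{equation}
\end{theorem}
\begin{proof}
The scheme is in Section~\ref{sec:full}, and the converse is in Section~\ref{sec:conv2}.
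\end{proof}

\section{Description of schemes}

Every scheme runs in rounds. A round has a fixed transmitting set $\cL$ and a disjoint receiving set $\cR$. We first describe the signaling that all the schemes share. We then go through the phases of the scheme of Theorem~\ref{th:main}, and finally give the other two schemes.

\subsection{Signaling within a round}\label{sec:phy}
We use real interference alignment \cite{motahari}, in the complex form used in \cite{maddah}. Let $h=(h_{ji})_{j\neq i}$ be indeterminates, and let $n_\Delta$ be the number of monomials in $h$ of degree at most $\Delta$. Kleinbock's theorem \cite[Theorem 1.1]{kleinbock}, applied to the nonconstant monomials, shows that their Diophantine exponent is $(n_\Delta-2)/2$ almost everywhere. We need the following consequence.

\begin{lemma}[\cite{kleinbock}]\label{le:dio}
For almost every $\bH$ and every $\Delta\ge1$, there is $c>0$ with the following property. Every nonzero $f\in\mathbb Z[h]$ of degree at most $\Delta$, with coefficients at most $A$ in absolute value, satisfies $|f(\bH)|\ge cA^{-(n_\Delta-1)/2}$.
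\end{lemma}

The next lemma lets us add commuting matrices of our choice to the channel coefficients. Let $\FF=\mathbb Q(h)$, and let $E_{ji}$, for $j\in\cR$ and $i\in\cL$, be pairwise commuting rational $\nu\times\nu$ matrices. Consider the noiseless virtual channel
\begin{equation}\label{eq:virt}
\mathbf y_j=\sum_{i\in\cL}(h_{ji}I+E_{ji})\mathbf x_i,\qquad \mathbf x_i\in\FF^\nu .
\end{equation}
A \emph{virtual code of length $\nu$} carries finitely many message symbols from $\FF$ over such a channel. Each $\mathbf x_i$ is an $\FF$-linear function of the symbols known to node $i$. Each receiver $j$ obtains its desired symbols as $\FF$-linear functions of $\mathbf y_j$ and of the symbols it knows.

\begin{lemma}\label{le:virt}
Suppose that a virtual code of length $\nu$ is given, and let $\epsilon>0$. For almost every $\bH$, the actual channel can deliver $(1-\epsilon)\log P$ bits in place of each symbol, using $\nu$ slots, with error probability tending to $0$ as $P\to\infty$.
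\end{lemma}
\begin{proof}
On $\mathbb Q[h]^\nu$ define
\[
\nabla=\sum_{j,i}E_{ji}\frac{\partial}{\partial h_{ji}},\qquad \Gamma=\exp(\nabla).
\]
Since $\nabla$ lowers degrees, $\Gamma$ and $\Gamma^{-1}=\exp(-\nabla)$ are well defined and do not raise degrees. The commutator of $\nabla$ with multiplication by $h_{ji}$ is $E_{ji}$, and $E_{ji}$ commutes with $\nabla$. Therefore
\begin{equation}\label{eq:conj}
\Gamma h_{ji}\Gamma^{-1}=h_{ji}I+E_{ji}.
\end{equation}

Multiply all encoders by one nonzero polynomial so that their coefficients lie in $\mathbb Z[h]$, with degrees at most some $\Delta_0$. This does not affect decodability. Let each message symbol be a polynomial of degree at most $\Delta$ with coefficients in $\{0,\dots,A-1\}$. Put
\[
n'=n_{\Delta+\Delta_0+1},\qquad A=\lfloor P^{1/(n'+2)}\rfloor .
\]

Node $i$ forms $\tilde{\mathbf x}_i=c_1\Gamma^{-1}\mathbf x_i$, where the positive integer $c_1$ clears all denominators and does not depend on $i$ or $P$. It sends the $\nu$ entries of $c_2\sqrt P A^{-1}\tilde{\mathbf x}_i(\bH)$. The coefficients of $\tilde{\mathbf x}_i$ are $O(A)$, so a small constant $c_2>0$ meets the power constraint.

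Node $j$ observes the scaled and noisy value at $\bH$ of $\sum_ih_{ji}\tilde{\mathbf x}_i$. The entries of this vector are integer polynomials of degree at most $\Delta+\Delta_0+1$ with coefficients $O(A)$. By Lemma~\ref{le:dio}, two different such polynomials give received points at distance
\[
\Omega\big(\sqrt P\,A^{-(n'+1)/2}\big)=\Omega(\sqrt A).
\]
So node $j$ recovers the polynomials with probability tending to $1$. By \eqref{eq:conj}, applying $\Gamma/c_1$ gives $\mathbf y_j$, and the node then runs the virtual decoder.

Each symbol carries $n_\Delta\log A$ bits. As $n_\Delta/(n'+2)\to1$ for $\Delta\to\infty$, a large $\Delta$ proves the claim.
\end{proof}

Suppose that every missing intermediate value is cut into $p$ equal pieces, with one symbol per piece, and that virtual codes of total length $\nu_{\text{tot}}$ deliver all the pieces. Lemma~\ref{le:virt} then gives
\begin{equation}\label{eq:count}
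\frac K{G^*}\le\frac{\nu_{\text{tot}}}{p(1-\gamma)S}.
\end{equation}

The first two schemes need only one simple virtual code. It is a version, for arbitrary traffic, of the alignment results for the X channel \cite{cj} and the multicast X channel \cite{hnd,xtl}.

\begin{lemma}\label{le:ab}
Suppose that each transmitter has formed at most $\alpha$ sums of symbols, and that each receiver wants at most $\beta$ of all these sums. Then a virtual code of length $\alpha+\beta$ delivers to each receiver the sums it wants.
\end{lemma}
\begin{proof}
Work in $\FF^\alpha\oplus\FF^\beta$. Node $i$ sends $(\mathbf u_i,0)$, where $\mathbf u_i$ lists its sums. If the $b$th sum wanted by $j$ is the $a$th entry of $\mathbf u_i$, let $E_{ji}$ map the $a$th basis vector of $\FF^\alpha$ to the $b$th basis vector of $\FF^\beta$. Let $E_{ji}$ map all other basis vectors to zero. Any product of two of these matrices vanishes, so they commute. The last $\beta$ entries of $\mathbf y_j$ contain the wanted sums.
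\end{proof}

\subsection{Dataset assignment and map phase}
Take $S=\Smax$ and $K=N\binom SZ$. As in \cite{ple}, the nodes form groups whose members map the same packets. We use one group for each $Z$-subset of the packets, which is a special case of the caching design of \cite{szg}.

Label the nodes $(\cA,r)$, where $\cA\subset[S]$, $|\cA|=Z$ and $r\in\mathbb Z_N$. Node $(\cA,r)$ maps the packets in $\cA$.

\subsection{Shuffle and reduce phases}
There are $N$ rounds, indexed by $u\in\mathbb Z_N$. In round $u$, the transmitters are the nodes whose second label lies in $\mathcal I_u=\{u,\dots,u+\ell-1\}$.

Node $(\cB,r)$ lacks the values $W_b^{(\cB,r)}$ with $b\notin\cB$. Cut each of them into $p=(N-\ell)\ell Z$ pieces
\[
W_b^{(\cB,r)}[u,r',s],\qquad r\notin\mathcal I_u,\quad r'\in\mathcal I_u,\quad s\in\cB .
\]

\paragraph{Transmission}
In round $u$, transmitter $(\cA,r')$ forms, for every $r\notin\mathcal I_u$ and every $s\notin\cA$, the sum
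\begin{equation}\label{eq:sum}
\sum_{b\in\cA}W_b^{((\cA\cup\{s\})\setminus\{b\},\,r)}[u,r',s].
\end{equation}
It can do so because it has mapped every packet in $\cA$. Lemma~\ref{le:ab} is used to deliver each sum to the $Z$ nodes named in its superscripts.

\paragraph{Decoding}
The recipient of term $b$ has mapped $\cA\setminus\{b\}$, so it can subtract all the other terms. Each piece $W_b^{(\cB,r)}[u,r',s]$ occurs in exactly one sum, namely the one with $\cA=(\cB\cup\{b\})\setminus\{s\}$. After the $N$ rounds, every node therefore has all the inputs of its reduce function.

\subsection{Calculation of shuffling delay}\label{sec:delay}
In each round, a transmitter forms $\alpha=(N-\ell)(S-Z)$ sums and a receiver wants $\beta=\ell Z(S-Z)$ sums. By \eqref{eq:count},
\[
\frac K{G^*}\le\frac{N(\alpha+\beta)}{(N-\ell)\ell Z(S-Z)}=\frac N{Z\ell}+\frac N{N-\ell},
\]
which is \eqref{eq:ach}.

For general $K$, let $N=\lfloor K/\binom SZ\rfloor$. Put the remaining nodes into distinct groups, with a new second label $r=*$. These nodes never transmit, and they are served in the same rounds as the nodes with $r=0$. Terms of \eqref{eq:sum} whose recipient does not exist are left out. This raises $\alpha$ by at most $S-Z$, so the term $N/(Z\ell)$ grows by a factor of at most $1+1/(N-\ell)$. Letting $N\to\infty$ with $\ell/N\to1/(1+\sqrt Z)$ gives the limit $(1+1/\sqrt Z)^2$. This proves \eqref{eq:achlim}.

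\subsection{Extension to fewer nodes}\label{sec:lin}
We now prove the upper bound in Theorem~\ref{th:lin}. The coded sums come from the geometric construction of Alon, Moitra and Sudakov \cite{ams}, whose graphs were brought to coded caching in \cite{std}. We repeat their argument in the form we need, and then add a step that provides each sum with a transmitter.

Let $S=\Smax\le K$. Fix an integer $q\ge2$, and let $m$ be the least integer with $q^m\ge S$. Throughout, $S$ is large in terms of $q$ and $\gamma$.

\setcounter{paragraph}{0}
\paragraph{Assignment}
Let $\bar d$ be the mean of $\|\mathbf a-\mathbf c\|^2$ over $\mathbf a,\mathbf c\in[q]^m$. Call a pair \emph{typical} if $\big|\|\mathbf a-\mathbf c\|^2-\bar d\big|\le m$. By Chebyshev's inequality, at most a fraction $q^4/m$ of the pairs is atypical. So at least half of the points $\mathbf c$ have at most
\[
2q^{m+4}/m\le2q^5S/m\le Z/2
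\]
atypical partners.

Label the nodes with these points as evenly as possible. Each label is used at most $\lceil2K/q^m\rceil\le3K/S$ times. The nodes can thus be split into at most $3K/S$ \emph{layers}, each with distinct labels. Label the packets with distinct points of $[q]^m$.

Next, split the packets into $b=O_\gamma(1)$ \emph{blocks} of size at most $Z/2$, and split the nodes evenly into $N=\lfloor\sqrt S\rfloor$ \emph{teams}. Give each node one block, in such a way that every block goes to at least $K/(2Nb)$ nodes of every team. A node maps its block, all packets that are atypical with its label, and arbitrary further packets up to a total of $Z$.

\paragraph{Coded sums}
Each missing value corresponds to a typical pair $(\mathbf a,\mathbf c)$ of a packet label and a node label. Take two such pairs in one layer with $\mathbf a+\mathbf c=\mathbf a'+\mathbf c'$. Then $\mathbf a-\mathbf c'=\mathbf a'-\mathbf c$, and the parallelogram law gives
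\[
\|\mathbf a-\mathbf c'\|^2=\frac{\|\mathbf a-\mathbf c\|^2+\|\mathbf a'-\mathbf c'\|^2}2-\|\mathbf a-\mathbf a'\|^2 .
\]
If $\|\mathbf a-\mathbf a'\|^2>2m$, the right side is less than $\bar d-m$. In that case each of the two nodes has mapped the packet that the other lacks.

The number of integer vectors of squared norm at most $2m$ is at most $e^{2m}(\sum_{k\in\mathbb Z}e^{-k^2})^m\le14^m$. Fix a layer and a value of $\mathbf a+\mathbf c$. Greedy coloring then splits the corresponding missing values into at most $14^m$ \emph{classes}, such that each recipient knows all the other values of its class. There are at most $(2q)^m$ values of $\mathbf a+\mathbf c$, so the total number of classes is at most
\[
(3K/S)(28q)^m\le3q\,28^mK .
\]

\paragraph{Transmission and delay}
Team $u$ transmits in round $u\in[N]$. Cut each missing value into $N-1$ pieces, one for each round in which its recipient listens. In round $u$, form one sum for each class and each block. It consists of the round-$u$ pieces of those values of the class whose packets lie in the block.

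Share the sums of each block evenly among the members of team $u$ that were given this block. Lemma~\ref{le:ab} applies with $\alpha\le6qb\,28^mN+1$ and $\beta=S-Z$. Since $28^m\le28S^{\log_q28}$, \eqref{eq:count} gives
\[
\frac K{G^*}\le\frac N{N-1}\Big(1+\frac\alpha{S-Z}\Big)=1+O_{q,\gamma}\big(S^{-\frac12+\log_q28}\big).
\]
As $q$ can be arbitrarily large, $\eta^*\le S^{-1/2+o(1)}$.

\subsection{Extension to unrestricted subpacketization}\label{sec:full}
To prove \eqref{eq:full} we let the transmitters cooperate. Use the assignment of \cite{cdc}, in which each $t$-set $\cT$ of nodes maps its own packet. Consider a round with $|\cR|=R$ and $\cL=[K]\setminus\cR$. For each $k\in\cR$ and each $t$-set $\cT\not\ni k$ that meets $\cL$, the round carries one piece $\xi_{k,\cT}$ of $W^k_\cT$. We construct a virtual code of length $\nu=\binom{K-1}t$ for these pieces.

\setcounter{paragraph}{0}
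\paragraph{The virtual channel}
Let $\Lambda$ be the exterior algebra over $\FF$ on generators $z_1,\dots,z_K$, and let $\Lambda^a$ be its part of degree $a$. Let $\partial_k$ be the $\FF$-linear antiderivation with $\partial_kz_l=\delta_{kl}$. The \emph{level} of a monomial is its number of factors $z_i$ with $i\in\cL$. We write $\omega_a$ for the level-$a$ part of $\omega\in\Lambda$. Define
\[
E_{ji}\,\omega=\partial_j(z_i\wedge\omega),\qquad j\in\cR,\ i\in\cL .
\]
The operators $\partial_j$, $j\in\cR$, and the multiplications by $z_i$, $i\in\cL$, anticommute in pairs. So the $E_{ji}$ commute with one another and with these multiplications.

Fix $i_0\in\cL$. The $E_{ji}$ then act, by integer matrices, on the quotient
\[
V=\Lambda^t/(z_{i_0}\wedge\Lambda^{t-1}).
\]
This space has dimension $\nu$ and is still graded by level. It is our signal space.

\paragraph{Transmission}
For $j\in\cR$ and $i\in\cL$, put
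\[
\zeta_j=z_j,\qquad \zeta_i=z_i-\sum_{k\in\cR}h_{ki}z_k,
\]
and $D_j=\partial_j+\sum_{i\in\cL}h_{ji}\partial_i$. Direct substitution shows that, for all $l\in[K]$,
\begin{equation}\label{eq:dual}
\partial_i\zeta_l=\delta_{il},\qquad D_j\zeta_l=\delta_{jl}.
\end{equation}
Let $\zeta_\cT$ be the wedge product of the $\zeta_l$, $l\in\cT$, in increasing order. Define
\[
\Psi=\sum_{k,\cT}\xi_{k,\cT}\,\zeta_k\wedge\zeta_\cT,\qquad
\mathbf x_i=\sum_{a\ge0}a!\,(\partial_i\Psi)_a .
\]
By \eqref{eq:dual}, $\partial_i\Psi$ involves only pieces with $i\in\cT$. Node $i$ can therefore compute $\mathbf x_i$, and it sends the image of $\mathbf x_i$ in $V$.

\paragraph{Decoding}
We have $(\partial_i\Psi)_a=\partial_i\Psi_{a+1}$ and $\sum_{i\in\cL}z_i\wedge\partial_i\Psi_a=a\Psi_a$. Hence $\sum_iE_{ji}\mathbf x_i=\sum_{a\ge1}a!\,\partial_j\Psi_a$, and \eqref{eq:virt} becomes
\[
\mathbf y_j=\sum_{a\ge0}a!\,(D_j\Psi)_a-\partial_j\Psi_0 .
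\]
Dividing level $a$ by $a!$, node $j$ obtains the image of $D_j\Psi-\partial_j\Psi_0$ in $V$.

By \eqref{eq:dual}, $D_j\Psi$ contains only the terms with $k=j$ or $j\in\cT$. Node $j$ knows the latter and removes them. It is left with the image of
\begin{equation}\label{eq:resid}
\sum_{\cT\not\ni j,\ \cT\cap\cL\ne\emptyset}\xi_{j,\cT}\,\zeta_\cT-\partial_j\Psi_0 .
\end{equation}
The term $\partial_j\Psi_0$ has level $0$ and does not contain $z_j$. So it lies in the span of the $\zeta_\cT$ with $\cT\subseteq\cR\setminus\{j\}$.

Finally, $z_{i_0}=\zeta_{i_0}+\sum_{k\in\cR}h_{ki_0}\zeta_k$ has a nonzero coefficient on $\zeta_j$. The $\zeta_l$ with $l\ne j$ are therefore a basis of $\Lambda^1/\FF z_{i_0}$, and the $\zeta_\cT$ with $j\notin\cT$ are a basis of $V$. Node $j$ reads its desired pieces from the coordinates of \eqref{eq:resid} in this basis.

\paragraph{Delay}
A round of length $\nu$ delivers $R(\nu-\binom{R-1}t)$ pieces. Run one round for every $R$-set $\cR$. By symmetry each of the $S(K-t)$ missing values is served in the same number $p$ of rounds, so
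\[
pS(K-t)=\binom KR R\left(\nu-\binom{R-1}t\right).
\]
With $\nu_{\text{tot}}=\binom KR\nu$, \eqref{eq:count} gives \eqref{eq:full}.

For $R=K-L$ we have $\binom{R-1}t/\binom{K-1}t\le(1-\gamma)^L$. Taking $L=\lceil\ln K/\ln\frac1{1-\gamma}\rceil$ gives $G^*\ge K-L-1$ for large $K$. This is the achievability part of \eqref{eq:log}.

\subsection{Extension to time-varying channels}
The three schemes achieve the same speedups when the coefficients are i.i.d.\ over links and slots, with a density of bounded support, and are known to all nodes. So the comparison with \cite{cpc} does not rest on the channel being static.

Only the signaling in Lemma~\ref{le:virt} changes. Each polynomial is now sent in $n'$ slots, evaluated each time at the current channel. The $n'\times n'$ matrix of monomial values is almost surely invertible, so a receiver obtains the coefficients of its polynomial in noise whose law does not depend on $P$. Take the message coefficients to be Gaussian integers with real and imaginary parts in $\{0,\dots,A-1\}$, where $A=\lfloor P^{(1-\epsilon)/2}\rfloor$. Rounding then succeeds with probability tending to $1$, and each symbol carries $2n_\Delta\log A$ bits in $\nu n'$ slots. Letting $\Delta\to\infty$ and $\epsilon\to0$ gives \eqref{eq:count} again.

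\subsection{Example of the scheme}
Let $K=132$, $\gamma=1/6$ and $\Smax=12$, so that $Z=2$. There are $\binom{12}2=66$ groups of $N=2$ nodes, and we take $\ell=1$. In round $0$, node $(\{1,2\},0)$ forms the ten sums
\[
W_1^{(\{2,s\},1)}[0,0,s]+W_2^{(\{1,s\},1)}[0,0,s],\qquad s=3,\dots,12 .
\]
Every receiver wants $20$ sums, so a round has length $30$. Each value has $p=2$ pieces, and \eqref{eq:count} gives $K/G^*\le60/(2\cdot10)=3$. The speedup is $44$, while that of GCMR is at most $K\gamma=22$.

\section{Converse bounds}

Our starting point is the X-channel argument of \cite{cj,bwcw}: the signals of $\ell$ transmitters can be reconstructed from the outputs of $\ell$ receivers. The difficulty here is that the transmitting set changes from slot to slot. A scheme might reveal its data in slots with many transmitters, and have it decoded in slots with few. We handle this by sorting the slots by their number of transmitters before applying the chain rule.

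\subsection{Sorting the slots}
Fix any code. Slots without transmitters or without receivers carry no information, and we discard them. Inputs do not depend on outputs and the noise is i.i.d., so we may reorder the remaining slots. We do this so that $L_\tau=|\cL_\tau|$ is nondecreasing, and we put $R_\tau=K-L_\tau$. Constants in $O(\cdot)$ depend only on $K$, $S$ and $\bH$.

Let $W$ denote all the intermediate values. Let $W_s$ be those of packet $s$, and $W_{-s}$ the rest. Let $W^j$ be those needed by node $j$, and $M_j$ those mapped by node $j$. Write $Y(\tau)$ for all outputs of slot $\tau$, where $Y_j(\tau)$ is empty if $j$ transmits. Define
\begin{align*}
d_{j,s}(\tau)&=I\big(W^j_s;Y_j(\tau)\mid Y_j^{<\tau},M_j,W^j_{<s}\big),\\
e_j(\tau)&=I\big(W;Y_j(\tau)\mid Y_j^{<\tau},M_j,W^j\big).
\end{align*}
These measure the useful signal and the interference at node $j$. Put $d_s=\sum_{j\notin\cT_s}d_{j,s}$ and $e=\sum_je_j$.

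By the chain rule, $\sum_sd_{j,s}(\tau)+e_j(\tau)$ equals $I(W;Y_j(\tau)\mid Y_j^{<\tau},M_j)$. The power constraint thus gives
\begin{equation}\label{eq:slot}
\sum_sd_s(\tau)+e(\tau)\le R_\tau\log P+O(1).
\end{equation}
Fano's inequality gives
\begin{equation}\label{eq:fano}
\sum_\tau d_s(\tau)\ge(K-t_s)B(1-o(1)),
\end{equation}
where $o(1)$ refers to the limit along the sequence of codes. With $x_s=t_s/K$, the mapping constraint gives $\frac1S\sum_sx_s\le\gamma$.

We will use the following reconstruction bound. Suppose that a random variable $F$ determines the inputs of all nodes in $\cL_\tau\setminus\cA$, where $\cA\subseteq\cL_\tau$. Let $\cJ\subseteq\cR_\tau$ with $|\cJ|\ge|\cA|$. Then the differential entropy $\mathsf h$ satisfies
\begin{equation}\label{eq:recon}
\mathsf h\big(Y_k(\tau)\mid Y_\cJ(\tau),F\big)\le O(1),\qquad k\in\cR_\tau\setminus\cJ .
\end{equation}
To see this, we may assume $|\cJ|=|\cA|$. The submatrix $\bH_{\cJ,\cA}$ is invertible for almost every $\bH$. The variable $Y_k(\tau)-\bH_{k,\cA}\bH_{\cJ,\cA}^{-1}Y_\cJ(\tau)$ is then a function of $F$ plus a fixed combination of noise terms, and this combination has bounded variance.

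\subsection{Proof of Theorem~\ref{th:main}(b)}\label{sec:conv1}

\setcounter{paragraph}{0}
\paragraph{Comparing revealed and received information}
For a packet $s$, let $F_s=(Y^{<\tau},W_{-s})$, and define
\begin{align*}
\rho_s(\tau)&=I\big(W_s;Y(\tau)\mid F_s\big),\\
\sigma_s(\tau)&=\sum_{j\notin\cT_s}I\big(W_s^j;Y(\tau)\mid F_s\big).
\end{align*}
We claim that, for every $m$,
\begin{equation}\label{eq:major}
\sum_{\tau\le m}d_s(\tau)\le\sum_{\tau\le m}\sigma_s(\tau)\le\sum_{\tau\le m}\rho_s(\tau).
\end{equation}
By the chain rule, the three sums are
\begin{gather*}
\sum_{j\notin\cT_s}I\big(W_s^j;Y_j^{\le m}\mid M_j,W^j_{<s}\big),\\
\sum_{j\notin\cT_s}I\big(W_s^j;Y^{\le m}\mid W_{-s}\big),\qquad I\big(W_s;Y^{\le m}\mid W_{-s}\big).
\end{gather*}
The first inequality holds because $(M_j,W^j_{<s})$ is part of $W_{-s}$, which is independent of $W^j_s$. The second holds because the values $W_s^j$ are independent given $W_{-s}$.

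\paragraph{Interference caused by one packet}
Let $\ell_s(\tau)=|\cT_s\cap\cL_\tau|$, and define the weights
\[
f_s(\tau)=\frac{R_\tau-t_s}{L_\tau R_\tau},\quad
g_s(\tau)=\frac{R_\tau-t_s-\min\{t_s,L_\tau\}}{L_\tau R_\tau}.
\]
The slots with $g_s>0$ form an initial segment $\mathcal P_s$. On this segment, each weight is $1/L_\tau$ times a positive nonincreasing factor. Both weights are therefore positive and nonincreasing there.

Fix $\tau\in\mathcal P_s$ and let $\mathcal N=\cR_\tau\setminus\cT_s$. Then $|\mathcal N|\ge R_\tau-t_s>\ell_s$. For $j\in\mathcal N$, the pair $(F_s,W_s^j)$ determines $(Y_j^{<\tau},M_j,W^j)$. Conditioning reduces entropy, and given $W$ only fresh noise remains in $Y_j(\tau)$. Hence
\begin{align}
e_j(\tau)&\ge I\big(W_s;Y_j(\tau)\mid F_s,W_s^j\big)\notag\\
&\ge I\big(W_s;Y_j(\tau)\mid F_s\big)-I\big(W_s^j;Y(\tau)\mid F_s\big).\label{eq:ej}
\end{align}

The variable $F_s$ determines all inputs outside $\cT_s$. So for each $\cJ\subseteq\mathcal N$ of size $\ell_s$, subadditivity of entropy and \eqref{eq:recon} give
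\[
\rho_s(\tau)\le\sum_{j\in\cJ}I\big(W_s;Y_j(\tau)\mid F_s\big)+O(1).
\]
Average over $\cJ$ and apply \eqref{eq:ej}. This gives $|\mathcal N|\rho_s\le\ell_s(e+\sigma_s)+O(1)$. Now use $|\mathcal N|\ge R_\tau-t_s$ and $\ell_s\le\min\{t_s,L_\tau\}$, and divide by $L_\tau R_\tau$:
\[
\frac{\ell_s\,e}{L_\tau R_\tau}+O(1)\ge f_s(\rho_s-\sigma_s)+g_s(\sigma_s-d_s)+g_sd_s .
\]

Sum this over $\tau\in\mathcal P_s$. By \eqref{eq:major} and summation by parts, the first two terms on the right have nonnegative sums. Since $e\ge0$ in the remaining slots, we obtain
\begin{equation}\label{eq:packet}
\sum_\tau\frac{\ell_s(\tau)e(\tau)}{L_\tau R_\tau}+O(n)\ge\sum_\tau g_s(\tau)^+d_s(\tau).
\end{equation}

\paragraph{Summing over the packets}
The subpacketization limit enters at this step. Each transmitter maps at most $Z$ packets, so $\sum_s\ell_s(\tau)\le ZL_\tau$. Summing \eqref{eq:packet} over $s$ gives
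\[
\sum_\tau\frac{e(\tau)}{R_\tau}+O(n)\ge\frac1Z\sum_{\tau,s}g_s(\tau)^+d_s(\tau).
\]
Divide \eqref{eq:slot} by $R_\tau$, sum over $\tau$, and insert this bound:
\begin{equation}\label{eq:master}
n(\log P+O(1))\ge\sum_{\tau,s}d_s(\tau)\Big(\frac1{R_\tau}+\frac{g_s(\tau)^+}Z\Big).
\end{equation}
With $\lambda=L_\tau/K$ and $\mu=1-\lambda$, the bracket equals $C(x_s,\lambda)/K$, where
\[
C(x,\lambda)=\frac1\mu+\frac{(\mu-x-\min\{x,\lambda\})^+}{Z\lambda\mu}.
\]

Suppose that $c(x)\le C(x,\lambda)$ for all $\lambda\in(0,1)$, that $c\geq 0$, and that $(1-x)c(x)$ is convex and nonincreasing on $[0,1]$. By \eqref{eq:fano}, \eqref{eq:master} and Jensen's inequality, every achievable speedup $G$ then satisfies
\begin{equation}\label{eq:jensen}
(1-\gamma)\frac KG\ge\frac1S\sum_s(1-x_s)c(x_s)\ge(1-\gamma)c(\gamma).
\end{equation}

\paragraph{Two choices of $c$}
We use $\frac1{\lambda\mu}=\frac1\lambda+\frac1\mu$, and $\frac a\mu+\frac b\lambda\ge(\sqrt a+\sqrt b)^2$ for $a,b\ge0$.

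First bound the minimum by $x$. For $x\le1/3$,
\begin{align*}
C(x,\lambda)&\ge\frac{1-2x/Z}\mu+\frac{1-2x}{Z\lambda}\\
&\ge1+\frac{1-4x}Z+\frac{2(1-2x)}{\sqrt Z}\ge1+(1-3x)\kappa .
\end{align*}
Also $C\ge1$ for all $x$. So we can take $c(x)=1+(1-3x)^+\kappa$, and \eqref{eq:jensen} gives \eqref{eq:con1}.

Next bound the minimum by $\lambda$. For $Z\ge2$ and $x\in[0,1]$,
\begin{align*}
C(x,\lambda)&\ge\frac{1-2/Z}\mu+\frac{1-x}{Z\lambda}\\
&\ge1-\frac2Z+\frac{2\sqrt{(1-x)(Z-2)}}Z .
\end{align*}
Take the last expression as $c(x)$. Then $(1-x)c(x)$ is a nonnegative combination of $1-x$ and $(1-x)^{3/2}$, and \eqref{eq:jensen} gives \eqref{eq:con2}. \hfill$\square$

\subsection{Converse for Theorem~\ref{th:full}}\label{sec:conv2}
This argument places no restriction on $S$. It combines \eqref{eq:recon} with the averaging over node orders that is used in caching converses \cite{wtp}.

\setcounter{paragraph}{0}
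\paragraph{Slots with few transmitters}
Fix $u\in[K]$. The slots with $L_\tau\le u$ form an initial segment, and we write $\bar Y$ for its outputs. Order the nodes uniformly at random, let $\cJ$ be the first $u$ nodes, and put $O_k=(M_k,W^k)$.

In each slot of the segment, $O_\cJ$ determines the inputs of the nodes in $\cJ$, and $|\cL_\tau\setminus\cJ|\le|\cJ\cap\cR_\tau|$. So \eqref{eq:recon} gives
\begin{align}
I(W;\bar Y\mid O_\cJ)&\le\sum_{j\in\cJ}I(W;\bar Y_j\mid O_j)+O(n)\notag\\
&\le\sum_{j\in\cJ}\sum_\tau e_j(\tau)+O(n).\label{eq:up}
\end{align}

For a lower bound, let $O_{\prec k}$ collect the $O_l$ of the nodes before $k$. The chain rule gives
\[
I(W;\bar Y\mid O_\cJ)\ge\sum_{k\notin\cJ}\sum_sI\big(W_s^k;\bar Y\mid O_{\prec k},M_k,W^k_{<s}\big).
\]
Suppose that $k\notin\cT_s$ precedes all of $\cT_s$. Then $W_s^k$ is independent of the conditioning variables, so its term is at least
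\[
I\big(W_s^k;\bar Y_k\mid M_k,W^k_{<s}\big)=\sum_{\tau:L_\tau\le u}d_{k,s}(\tau).
\]
A given $k\notin\cT_s$ lies outside $\cJ$ and precedes all of $\cT_s$ with probability
\[
\pi_s(u)=\frac{\binom{K-t_s-1}u}{(t_s+1)\binom Ku}.
\]
Averaging the two bounds over the order gives
\begin{equation}\label{eq:few}
\frac uK\sum_\tau e(\tau)+O(n)\ge\sum_s\pi_s(u)\sum_{\tau:L_\tau\le u}d_s(\tau).
\end{equation}

\paragraph{Combining the bounds}
Fix $0<\epsilon<1-\gamma$. Put $U=\lceil\ln^2K\rceil$ and $y_s=(1-x_s-\epsilon)^+$. Take $K$ so large that
\[
U\le\epsilon K,\qquad \frac{\ln K}\epsilon\le\min\Big\{U,\frac{K^\epsilon}{U^2}\Big\}.
\]
For $u\le U$ we have $K\pi_s(u)\ge y_s^u$. Indeed, if $y_s>0$, the ratio of binomials is a product of $u$ factors, each at least $(K-t_s-u)/K\ge y_s$.

Sum \eqref{eq:few} over $u\le U$, keeping for each $u$ only the slots with $L_\tau=u$. This gives
\[
\sum_\tau e(\tau)+O(n)\ge\frac1{U^2}\sum_s\sum_{\tau:L_\tau\le U}y_s^{L_\tau}d_s(\tau).
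\]
Multiply \eqref{eq:slot} by $K/R_\tau\ge1+L_\tau/K$, sum over $\tau$, and insert the last bound:
\begin{multline}\label{eq:master2}
Kn(\log P+O(1))\\
\ge\sum_{\tau,s}d_s(\tau)\Big(1+\frac{L_\tau}K+\mathbf 1_{\{L_\tau\le U\}}\frac{y_s^{L_\tau}}{U^2}\Big).
\end{multline}

Let $\theta_s=(1-\epsilon)\ln K/\ln(1/y_s)$, with $\theta_s=0$ if $y_s=0$. Since $y_s\le1-\epsilon$, we have $\theta_s\le(\ln K)/\epsilon$. The bracket in \eqref{eq:master2} is always at least $1+\theta_s/K$. This is clear if $L_\tau\ge\theta_s$. Otherwise $L_\tau\le U$, and
\[
y_s^{L_\tau}/U^2\ge K^{\epsilon-1}/U^2\ge\theta_s/K .
\]

Let $\varphi(y)=y/\ln(1/y)$ and $\varphi(0)=0$. This function is increasing and convex on $[0,1)$, because its derivative $1/\ln(1/y)+1/\ln^2(1/y)$ is positive and increasing. We have $1-x_s\ge y_s$, and the mean of the $y_s$ is at least $1-\gamma-\epsilon$. So \eqref{eq:fano}, \eqref{eq:master2} and Jensen's inequality give
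\[
(1-\gamma)\frac KG\ge1-\gamma+(1-\epsilon)\frac{\ln K}K\,\varphi(1-\gamma-\epsilon).
\]
Neither this bound nor the condition on $K$ depends on $S$. As $\epsilon$ is arbitrary,
\[
\eta^*\ge(1-o(1))\frac{\ln K}{K\ln\frac1{1-\gamma}} .
\]
Since $G^*=K/(1+\eta^*)$, this completes the proof of \eqref{eq:log}. \hfill$\square$

\section{Conclusion}

In a large half-duplex network at high SNR, the speedup $K\gamma$ of group-based coded MapReduce can be raised to about $K/(1+1/\sqrt Z)^2$ under the same packet budget, whenever the latter is larger. For small $\gamma$, no scheme in the model of Section~\ref{sec:model} does appreciably better.

\subsection{Impact of subpacketization on the speedup}
The square root comes from two competing costs. If a fraction $\lambda$ of the nodes transmits, then that fraction is not listening. The transmitters together hold at most $Z\lambda K$ packet copies, and for small $\gamma$ this forces an interference overhead of about $1/(Z\lambda)$. The two costs balance near $\lambda=1/\sqrt Z$.

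Two questions remain open. One is the exact constant in front of $1/\sqrt Z$ when $\gamma$ is not small. The other is the behavior of $\eta^*$ for $K<\Smax<\binom Kt$, between the ranges of Theorems~\ref{th:lin} and~\ref{th:full}.

\subsection{Cost of the additional gain}
Our schemes keep the dataset coarsely divided, but they ask more of the physical layer than GCMR does. Like other alignment schemes, they need precise knowledge of the whole channel, long intermediate values and very high SNR, whereas GCMR uses one-shot zero-forcing. We make no claim about moderate SNR or about the wired extension in \cite{ple}. The converse bounds hold regardless of the complexity of the code, but they do not cover nodes that forward what they have received.

\end{document}
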